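# Maximal margin clustering with the Gaussian kernel is NP-hard to approximate in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract** With a linear kernel, hard maximal margin clustering can be solved in polynomial time in every fixed dimension. We show that low dimension gives no such protection once the usual nonlinear kernels are used. For $n$ points in the plane and a Gaussian kernel of any fixed bandwidth, it is NP-hard to approximate the optimal margin within $n^{1-\varepsilon}$, for every $\varepsilon>0$. The exponent is optimal, since a factor $n-1$ is easy to attain. We also locate the smoothness at which polynomial hardness begins. For a Matérn kernel of rational smoothness $\nu$ in fixed dimension $d\ge2$, approximation within some fixed power of $n$ is NP-hard except when $d=2$ and $\nu\le 1/2$. In that remaining case, which includes the Laplace kernel, two minimum cut computations give an $O(\sqrt{\log n})$-approximation. The hardness results persist when each class must contain a fixed fraction $\beta<1/2$ of the points, and in the semi-supervised setting.

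**Keywords** Maximum margin · Clustering · Kernels · Inapproximability · Graph cuts

## 1 Introduction

Maximal margin clustering, introduced by Xu et al. [1], asks for the labeling of a data set on which a support vector machine attains the largest margin. Peng et al. [2] gave an exact $O(n^{d+2})$ algorithm for $n$ points in $\mathbb R^d$ and argued that low dimensionality is the way to make the model practical. For clusters that no hyperplane separates, such as two circles in the plane, they applied a Gaussian (RBF) kernel and projected the feature vectors to three dimensions. Their theorem does not cover this step. Is the kernel problem tractable, at least approximately, when the input points are low-dimensional? We answer this question for the Gaussian and Matérn kernels in every dimension $d\ge2$.

### 1.1 Related work

Let $\kappa$ be a kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H$, and let $\mathcal V=\{v_1,\dots,v_n\}$ consist of distinct rational points. A *labeling* is a non-constant vector $y\in\{-1,1\}^n$. The problem is

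$$\min_y F(y),\qquad F(y)=\min_{f\in\mathcal H,\ b\in\mathbb R}\big\{\|f\|_{\mathcal H}^2:\ y_i(f(v_i)+b)\ge1,\ i=1,\dots,n\big\}.\tag{1}$$

The margin of $y$ is $F(y)^{-1/2}$. An *$r$-approximation* is a labeling whose margin is at least $1/r$ times the optimum.

A factor $n-1$ is always available. If the two farthest feature vectors are at distance $D$, no margin exceeds $D/2$. Projecting all feature vectors onto the line through these two leaves a gap of at least $D/(n-1)$.

Problem (1) and its soft margin variants have been treated by semidefinite relaxation [1], alternating optimization [3] and exact global optimization [4]. The closest hardness result we know is due to Karnin et al. [5]. They showed that the linear problem with hyperplanes through the origin has no polynomial time approximation scheme unless P = NP. Their factor is a constant close to one, and their dimension is proportional to $n$. Relations between margins and graph-based clustering are discussed in [2, Sect. 2.1] and [6], and minimum cuts were proposed for semi-supervised learning in [7].

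We prove three results about (1).

- For the Gaussian kernel in the plane, approximation within $n^{1-\varepsilon}$ is NP-hard (Theorem 1). Thus, unless P = NP, no polynomial time combination of projection and low-dimensional search improves the exponent of the trivial guarantee.
- For Matérn kernels with $\nu>1/2$ in the plane, and for all Matérn kernels in dimension at least three, approximation within a fixed power of $n$ is NP-hard (Theorem 2).
- For the Laplace kernel in the plane, where $\nu=1/2$, and for smaller rational $\nu$, minimum cuts give an $O(\sqrt{\log n})$-approximation (Theorem 3). The range in Theorem 2 is therefore sharp.

Several ideas come from elsewhere. Lemma 3 is the compactness and Bézout argument that Minsky and Papert used for perceptrons [8]. Sparse sums of local assignments, as in Lemma 2, appear in [9, 10]. The value $\nu=1/2$ corresponds to Sobolev order $3/2$, the known threshold for boundedness of $f\mapsto|f|$ [11, 12]. That boundedness fails at the endpoint [13], so it does not apply to the Laplace kernel, but we borrow from this literature the device of splitting a line at the zeros of a function. Sparse descriptions of integer-order Sobolev norms on finite sets, for prescribed values rather than signs, are given in [14, 15].

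Section 2 treats the Gaussian kernel and Sect. 3 treats kernels of finite smoothness. Section 4 gives the algorithm and discusses the semi-supervised and balanced problems. Section 5 concludes.

## 2 Complexity of maximal margin clustering with the Gaussian kernel

Let $H^s$ be the Sobolev space with squared norm $\int(1+|\xi|^2)^s|\hat f(\xi)|^2d\xi$. The hardness proofs use only the following properties of the kernel.

**Assumption 1** [*Order $s$*] We have $s>d/2$, and $\mathcal H$ embeds continuously in $H^s(\mathbb R^d)$. Moreover, every real $f\in L^2$ whose Fourier transform is supported in a certain fixed ball about the origin belongs to $\mathcal H$, with $\|f\|_{\mathcal H}\le C\|f\|_{L^2}$.

For an integrable translation invariant kernel with positive Fourier transform, $\|f\|_{\mathcal H}^2$ is proportional to $\int|\hat f|^2/\hat\kappa$ [16, Ch. 10]. Hence the Gaussian kernel satisfies Assumption 1 for every $s>d/2$. The Matérn kernel of smoothness $\nu>0$ has $\hat\kappa(\xi)$ comparable to $(1+|\xi|^2)^{-\nu-d/2}$. Its space is $H^{\nu+d/2}$ with an equivalent norm, so it satisfies the assumption with $s=\nu+d/2$. The Laplace kernel $e^{-|v-v'|}$ is the case $\nu=1/2$.

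Below, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the kernel and on other fixed parameters, but never on the instance.

**Theorem 1** *Let $d=2$ and suppose that Assumption 1 holds for every $s>1$, as it does for a Gaussian kernel of fixed bandwidth. For every $\varepsilon>0$, it is NP-hard to find an $n^{1-\varepsilon}$-approximation to problem (1).*

The Gaussian case extends to all $d\ge2$ by placing the data in a plane.

The proof puts the data densely along wires. Where wires come very close together, a function in $\mathcal H$ is nearly a polynomial of bounded degree, and this restricts the signs it can give them.

### 2.1 From drawings to data sets

A *drawing of size $N$* is a union $Z\subset[0,N]^2$ of $O(N^2)$ segments of total length $O(N^2)$, together with pairwise disjoint *boxes*, which are translates of $[-2,2]^2$. The *core* of a box is the concentric translate of $[-1,1]^2$. Inside a box we use coordinates $(u,t)$ with origin at its center.

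A *coloring* is a map $\omega:Z\to\{-1,1\}$ that is constant on connected components. It is *$\mu$-separated* if the following two conditions hold.

(i) Outside the cores, points of different colors are at distance at least a fixed constant $c_0>0$.

(ii) For each box there is a polynomial $p(u,t)$ of degree at most two, with coefficients $O(1)$, such that $\omega p\ge\mu$ on the part of $Z$ in that box.

Put $\hat Z=N\cdot(Z\times[0,1]^{d-2})$, so that $\hat Z=NZ$ when $d=2$. Colorings carry over to $\hat Z$. A *$\delta$-sample* is a finite subset of $\hat Z$ that meets every component and comes within distance $\delta$ of every point of $\hat Z$.

**Lemma 1** *Let Assumption 1 hold, let $\mathcal V$ be a $\delta$-sample, and let $N$ be sufficiently large.*

(a) *Let $N^{-a}\le\mu\le1$ for a fixed integer $a$. Every non-constant $\mu$-separated coloring induces a labeling of margin at least $c\mu N^{-1-d/2}$.*

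(b) *Fix $0<\theta\le1$ with $\theta<s-d/2$. Every labeling of margin $\gamma\ge C\delta^\theta$ is induced by a coloring $\omega$. Moreover, $\omega\,(f+b)\ge\gamma/2$ on $\hat Z$ for some $b$ and some $f$ with $\|f\|_{\mathcal H}=1$.*

*Proof* (a) Consider the two color classes outside the cores. Take the function equal to $\pm1$ on their respective $c_0/3$-neighborhoods and zero elsewhere, and mollify it with radius $c_0/4$. The result $g_0$ agrees with $\omega$ on $Z$ outside the cores.

For each box $Q$, let $p_Q$ be its polynomial. Let $\chi_Q$ be the translate of a fixed smooth cutoff with values in $[0,1]$ that equals one on the core and is supported in $Q$. Then

$$g=g_0+\sum_Q\chi_Q\,(p_Q-g_0)$$

satisfies $\omega g\ge\mu$ on $Z$. If $d>2$, multiply $g$ by a fixed smooth compactly supported function of the other coordinates that equals one on $[0,1]^{d-2}$. The derivatives of $g$ of each order are bounded independently of $N$, and $\|g\|_{L^2}\le CN$.

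Let $\psi$ be a real Schwartz function of integral one whose Fourier transform is constant near the origin and supported in the ball of Assumption 1. Put $f=\psi*g(\cdot/N)$. Then $\|f\|_{\mathcal H}\le CN^{1+d/2}$. All moments of $\psi$ of positive order vanish, so Taylor's formula gives

$$|f(Nv)-g(v)|=\Big|\int\psi(w)\,[g(v-w/N)-g(v)]\,dw\Big|\le CN^{-a-1}\le\mu/2.$$

Thus $\omega f\ge\mu/2$ on $\hat Z$, which proves (a).

(b) Choose $f$ of norm one and $b$ with $y_i(f(v_i)+b)\ge\gamma$ for all $i$. By the Sobolev embedding theorem, $|f(v)-f(v')|\le C|v-v'|^\theta$. Hence $|f+b|\ge\gamma/2$ on $\hat Z$, and the sign of $f+b$ is the required coloring. □

### 2.2 A gap problem for sign changes

A *system* consists of variables over $\mathbb F_2$, equations of the form $x_1+x_2+x_3+x_4=0$ with repetitions allowed, and ordered lists of variables. A *solution* is a non-constant assignment satisfying the equations. A *change* in a list is a pair of consecutive entries with different values.

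**Lemma 2** *Fix $K\ge2$. From a 3-CNF formula $\Psi$ one can construct in polynomial time a system, with list lengths bounded in terms of $K$, that has the following properties.*

(a) *If $\Psi$ is satisfiable, some solution has exactly one change in each list.*

(b) *If some solution has fewer than $K$ changes in each list, then $\Psi$ is satisfiable.*

*Proof* For each set $U$ of at most $4K$ variables of $\Psi$, including the empty set, enumerate its assignments as $\alpha_1,\dots,\alpha_m$, where $m=2^{|U|}$. Introduce the list $x_{U,0},\dots,x_{U,m}$. All lists begin with one common variable $x_{U,0}=o$, and their other entries are new variables. Write

$$a_U(\alpha_j)=x_{U,j-1}+x_{U,j}.$$

The number of changes in the list is then $|\operatorname{supp}a_U|$. Impose the equations

$$a_U(\alpha)=0\quad\text{if $\alpha$ falsifies a clause whose variables lie in $U$},\tag{2}$$

$$a_U(\alpha)=a_{U\cup\{z\}}(\alpha,0)+a_{U\cup\{z\}}(\alpha,1)\quad\text{if }|U|<4K,\ z\notin U.\tag{3}$$

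Equation (2) has two terms, and we pad it with $o+o$. Equation (3) has six terms. We split it as $x_1+x_2+x_3+x'=0$ and $x'+x_4+x_5+x_6=0$, with a new variable $x'$.

For (a), set $o=0$ and let $a_U$ be the indicator of the restriction to $U$ of a satisfying assignment. This determines all the variables and satisfies (2) and (3). The assignment is non-constant because $x_{\emptyset,1}\ne o$.

For (b), note that if every $a_U$ vanished, all variables would equal $o$, including the auxiliary ones. So there is an inclusion-minimal $U$ with $a_U\ne0$. By (3) and minimality, $a_U$ is unchanged when any coordinate of its argument is flipped. Hence $a_U\equiv1$, so $2^{|U|}<K$ and $|U|<K$.

Equation (3) also implies an extension property. If $U\subset U'$ and $|U'|\le4K$, every member of $\operatorname{supp}a_U$ extends to a member of $\operatorname{supp}a_{U'}$.

Now enlarge $U$ by at most three variables whenever this strictly increases the size of the support. There are at most $K-2$ enlargements, so we always have $|U|+3\le4K$. When the process stops, every member of $\operatorname{supp}a_U$ has *exactly one* extension in $\operatorname{supp}a_{U'}$ for each $U'\supset U$ with $|U'\setminus U|\le3$.

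Fix $\alpha\in\operatorname{supp}a_U$. Give the variables in $U$ their values in $\alpha$, and give each $z\notin U$ its value in the unique extension to $U\cup\{z\}$. Consider a clause with variable set $T$, and let $\alpha'$ be the unique extension of $\alpha$ to $U\cup T$. For $z\in T\setminus U$, the extension to $U\cup\{z\}$ extends further to $U\cup T$, necessarily to $\alpha'$. Thus our assignment agrees with $\alpha'$ on $T$. By (2), it satisfies the clause. □

### 2.3 Realizing a system in the plane

For $e\in\{0,1\}$, let $P_e(u,t)=u^2-t^2-e$. The complement of $\{P_0=0\}$ has four regions: east, north, west and south. The complement of $\{P_1=0\}$ has three: east, west and middle.

**Lemma 3** *For each $K$ and $e$ there is a finite set $\Sigma_e$ of rational points, avoiding $\{P_e=0\}$ and meeting every region, with the following property. Suppose the regions are colored $\pm1$, and the sign of some polynomial of degree less than $K$ equals the color at every point of $\Sigma_e$. If $e=1$, then east and west have the same color. If $e=0$, then the product of the four colors is $1$.*

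*Proof* Enumerate the rational points off the curve, and suppose that every sufficiently long initial segment fails. There are finitely many colorings. So one coloring $\omega$ that violates the conclusion is represented on arbitrarily long initial segments. Normalize the coefficient vectors of the representing polynomials and pass to a convergent subsequence. The limit $p$ is nonzero, and by density $\omega p\ge0$ on every region.

Let $e=1$, and write $p=P_1^a\,r$ with $P_1\nmid r$. Since $P_1$ is irreducible, Bézout's theorem shows that $r$ has finitely many zeros on the hyperbola. Cross each branch at a point where $r\ne0$. In both cases the sign of $p$ is multiplied by $(-1)^a$. Hence east and west have the same color, a contradiction.

Let $e=0$, and write $p=(u-t)^a\,r$ with $(u-t)\nmid r$. Crossing the two halves of the line $u=t$ in the same way gives

$$\omega_{\rm east}\,\omega_{\rm north}=(-1)^a=\omega_{\rm west}\,\omega_{\rm south},$$

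again a contradiction. □

The sets $\Sigma_e$ depend only on $K$, so they can be built into the reduction. For small $h>0$, we define three kinds of box.

*Parity box* ($e=0$) *and crossover box* ($e=1$). Mark the points of $h\Sigma_e$, which lie in the core, and put $P=u^2-t^2-eh^2$. Join each marked point by a perpendicular segment to the $u$-axis if $P>0$ there, and to the $t$-axis if $P<0$. From the foot of that segment, continue along the axis away from the origin to the boundary of the box. For $e=1$, include the whole $t$-axis within the box.

Along these paths $|P|$ does not decrease, so $|P|\ge ch^2$ on all the wires. A parity box contains four wires, one per region. A crossover box contains an unbroken vertical wire and the two halves of a broken horizontal wire.

Call a coloring of either box *legal* if it satisfies the conclusion of Lemma 3. The legal colorings of a crossover are the sign patterns of $\pm1$ and $\pm P$. Those of a parity box are the sign patterns of $\pm1$, $\pm(u-t)$, $\pm(u+t)$ and $\pm P$. In a parity box we have $|u\pm t|\ge|P|/4$. Hence all legal colorings satisfy (ii) with $\mu=ch^2$.

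*List box.* For a list with entries numbered $0,\dots,m$, put $\lambda_j=j/(m+1)$. Draw the wires $\{(\lambda_j\tau,-\tau):h\le\tau\le2\}$ and mark their tips $(\lambda_jh,-h)$. A coloring is *legal* if it has fewer than $K$ changes in this order.

The tips are collinear, so any coloring represented on them by a polynomial of degree less than $K$ is legal. A coloring with exactly one change satisfies (ii) with $\mu=ch$. Indeed, take $p=\pm(u+\lambda t)$, with $\lambda$ midway between the two values $\lambda_j$ at the change.

*Proof of Theorem 1* We may assume $\varepsilon<1$. Let $K=\lceil10/\varepsilon\rceil$ and apply Lemma 2 to a formula $\Psi$.

Draw one long horizontal segment for each variable of the system, at heights ten apart. Above them place a row of boxes, with a parity box for each equation and a list box for each list. Lead the wires leaving each box, without crossings, to vertical tracks ten apart. List lengths are bounded, so finitely many fixed polygonal patterns suffice for this. Each track runs down to the segment of its variable and ends there. Wherever it crosses another variable's segment, insert a crossover box.

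Choose an integer $N$, polynomial in the length of $\Psi$ and larger than a suitable constant, so that this is a drawing of size $N$. Set $h=N^{-2}$. Let $\mathcal V$ be a rational $N^{-K}$-sample that contains the images of all marked points. Since $\hat Z$ has length $O(N^3)$, we can construct it in polynomial time with

$$n\le CN^{K+3}.\tag{4}$$

Call a labeling *legal* if it is induced by a coloring that is legal in every box. This can be tested in polynomial time. In a legal labeling, the crossovers force all wires of one variable to have the same color. Reading the color $(-1)^x$ as the value $x$, we obtain a solution with fewer than $K$ changes per list. So a legal labeling exists only if $\Psi$ is satisfiable.

If $\Psi$ is satisfiable, the solution in Lemma 2(a) gives a $ch^2$-separated coloring. By Lemma 1(a), the optimal margin is then at least $cN^{-6}$.

We claim that every labeling of margin $\gamma\ge CN^{-K}$ is legal, for a sufficiently large $C$. Apply Lemma 1(b) with $\theta=1$. The derivatives of $f$ of order $K$ are bounded by a constant, by Assumption 1 with $s>K+1$. After scaling by $N$, the marked points of a box lie within $O(1/N)$ of its center. On these points, the Taylor polynomial of $f+b$ of degree $K-1$ at the center differs from $f+b$ by $O(N^{-K})$, which is less than $\gamma/2$. It therefore has the same signs, and the box is legal. This proves the claim.

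The ratio of the two margin bounds is $cN^{K-6}$. By (4) and $(K+3)\varepsilon>10$, it exceeds $n^{1-\varepsilon}$ for large $N$. Hence an $n^{1-\varepsilon}$-approximation is legal if and only if $\Psi$ is satisfiable. □

## 3 Maximal margin clustering with kernels of finite smoothness

The preceding proof needs Taylor expansions of high order. For rougher kernels we use a second difference averaged along parallel wires.

**Theorem 2** *Fix $d\ge2$, and suppose that Assumption 1 holds for some $s>3/2$. There is a constant $\eta>0$ such that it is NP-hard to find an $n^\eta$-approximation to problem (1).*

We use a single kind of box, the *underpass*, which may be rotated by a right angle. Its upper wire is $[-2,2]\times\{0\}$. Its lower wire is broken into two ends. One end is

$$(\{0\}\times[h,2])\ \cup\ ([-\tfrac12,\tfrac12]\times\{h\}),$$

and the other is its reflection in the $u$-axis. A coloring is *legal* if the upper wire has the color of at least one end. The legal colorings are the sign patterns of $\pm1$, $\pm(t-h/2)$ and $\pm(t+h/2)$, so they satisfy (ii) with $\mu=h/2$.

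**Lemma 4** *Given a drawing of wires on a square grid in which all crossings are underpasses, it is NP-hard to decide whether it has a non-constant coloring that is legal in every box.*

*Proof* We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [17]. In that problem, each clause has at most three literals, all positive or all negative. The variables are given as disjoint intervals on a horizontal line. Positive clauses are horizontal bars above the line, negative clauses are bars below it, and vertical legs join clauses to their variables without crossings. By duplicating legs, we may assume that each clause has three.

*Construction.* Stretch the picture and overlay it with horizontal *rails*, which divide it into strips. Join the rails alternately to a vertical wire on the far left and to one on the far right. This forms two components, $T$ and $F$. Arrange that the variables lie in one strip, with a $T$-rail above and an $F$-rail below, and that the bars lie at least three strips from the variables and from each other. Legs are attached to their variable intervals and pass under the rails, so each leg is cut into one *piece* per strip.

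Replace the bar of a positive clause as follows. Let $A,B,C$ be the top pieces of its legs, from left to right.

1. Join $A$ and $B$ by a horizontal wire that passes under a new vertical piece $D$.
2. Continue $D$ and $C$ upward under the next rail, producing pieces $D'$ and $C'$.
3. Join $D'$ and $C'$ by a horizontal wire that passes under a stub hanging from the rail above them.

The space just above the bar is free, because any leg there would have crossed the bar. Treat negative clauses by reflection.

Finally, *guard* each variable interval and every other piece except the pieces $D$. To guard a piece, attach a short horizontal stub on a free side. Then run a vertical wire under the stub, joining the two rails of the strip. For a variable, the guard passes under the interval itself. The whole drawing fits in a grid of polynomial size.

*From colorings to assignments.* Consider a legal coloring. If $T$ and $F$ have the same color, the guards force that color on every guarded piece, and step 1 forces it on every $D$. A non-constant legal coloring therefore gives $T$ and $F$ different colors. Declare a variable true if it has the color of $T$.

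For a positive clause, call a piece *active* if it has the color of the lower rail of its strip. A variable is then active exactly when it is false. Legality at a rail says precisely that if the piece below is active, so is the piece above. Step 1 makes $D$ active when $A$ and $B$ both are. Step 3 says precisely that $D'$ and $C'$ are not both active. Hence the three variables cannot all be false. Negative clauses are symmetric.

*From assignments to colorings.* Take a satisfying assignment, give $T$ and $F$ opposite colors, and color the variables accordingly. All guards are then legal. For each positive clause, make a leg piece, including $C'$, active exactly when its variable is false. Make $D$ and $D'$ active exactly when $A$ and $B$ both are. Color negative clauses symmetrically. Every underpass is now legal. □

*Proof of Theorem 2* Fix $\sigma$ with $1<\sigma<\min(2,s-\frac12)$. For $f\in H^s(\mathbb R^d)$ and $z\in\mathbb R^{d-1}$, put

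$$\Delta_\tau(z)=f(z,\tau)-2f(z,0)+f(z,-\tau).$$

The Fourier transform of $\Delta_\tau$ at $\zeta$ is a constant multiple of $\int(1-\cos\tau\xi)\hat f(\zeta,\xi)\,d\xi$. Since $1-\cos x\le2|x|^\sigma$, the Cauchy–Schwarz inequality gives

$$\|\Delta_\tau\|_{L^2}^2\le C\|f\|_{H^s}^2\int_{\mathbb R}\frac{(1-\cos\tau\xi)^2}{(1+\xi^2)^s}\,d\xi\le C\tau^{2\sigma}\|f\|_{H^s}^2.\tag{5}$$

Choose an integer $q$ with $\sigma(q-1)\ge q+2+d/2$. Take a drawing from Lemma 4, of large polynomial size $N$, and set $h=N^{-q}$ and $\tau=Nh$. Fix $\theta$ as in Lemma 1(b). Let $\mathcal V$ be a rational $\delta$-sample, where $\delta$ is a fixed negative power of $N$ with $\delta^\theta\le\tau^\sigma$. We can arrange that $n\le N^k$ for a constant $k$.

If a non-constant legal coloring exists, Lemma 1(a) gives an optimal margin of at least

$$cN^{-q-1-d/2}\ge cN\tau^\sigma.$$

Now consider any labeling of margin $\gamma\ge C\tau^\sigma$, and apply Lemma 1(b). Suppose that some underpass is illegal. In coordinates adapted to it, $|\Delta_\tau|\ge2\gamma$ on a $(d-1)$-dimensional cube of side $N\ge1$. This contradicts (5) when $C$ is large. So the labeling is induced by a legal coloring.

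Put $\eta=1/(2k)$, so that $n^\eta\le\sqrt N$. Then an $n^\eta$-approximation is induced by a legal coloring if and only if a non-constant legal coloring exists. □

## 4 Graph-cut approach

Theorem 2 covers every Matérn kernel in dimension $d\ge2$ except those with $d=2$ and $\nu\le1/2$. From now on, let $\mathcal H=H^{1+\nu}(\mathbb R^2)$ with an equivalent norm, where $0<\nu\le1/2$. We take $\nu$ rational so that the weights below can be computed.

Consider the half-open dyadic squares $Q$ of side $\ell_Q=2^{-j}$, at levels $j\ge0$. A square is *occupied* if it contains data, and its *leader* is its data point of least index. Two distinct squares of one level are *adjacent* if their closures meet.

Define a multigraph $G$ on $\mathcal V$ by joining the leaders of every two adjacent occupied squares of level $j$ by an edge of weight $2^{\lfloor2\nu j\rfloor}$. If the coordinates have at most $B$ bits, only $O(B)$ levels contribute, and $G$ has $O(nB)$ edges.

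Let $m_\pm(y)$ count the level-zero leaders with label $\pm1$. Write $\operatorname{cut}_G(y)$ for the total weight of the edges whose ends have different labels, and put

$$\Phi(y)=\operatorname{cut}_G(y)+\min\{m_+(y),m_-(y)\}.$$

---

**Algorithm 1** Kernel clustering by minimum cuts

**Input:** $\mathcal V\subset\mathbb R^2$. **Output:** a labeling.

1. Build $G$. Form $G^+$ by joining a new vertex $z$ to every level-zero leader with weight one.
2. Compute a global minimum cut of $G^+$. If it splits $\mathcal V$, return that split.
3. Otherwise, return a global minimum cut of $G$.

---

With the randomized algorithm of [18], the number of arithmetic operations is nearly linear in $nB$.

### 4.1 Accuracy of the graph-cut approach

For $\lambda>0$, let $\lambda Q$ denote the concentric dilate of $Q$. Given $y$, call an occupied square $Q$ *mixed* if $3Q$ contains both labels. Put

$$M(y)=\sum_{Q\text{ mixed}}\ell_Q^{-2\nu}.$$

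**Lemma 5** $c\,M(y)\le\operatorname{cut}_G(y)\le C\,M(y)$.

*Proof* A cut edge makes both of its squares mixed, and a square has at most eight adjacent squares. This gives the second inequality.

Let $Q$ be mixed, of level $j$. We claim that some cut edge of level at least $j$ has both ends in $3Q$. Suppose not. The occupied children of any square are pairwise adjacent. By induction from the finest levels, each level-$j$ square in $3Q$ then contains at most one label. The edges at the leader of $Q$ force these labels to agree, a contradiction.

Charge $Q$ to such an edge. An edge of level $j'$ is charged by at most nine squares of each level $j\le j'$. Summing a geometric series gives the first inequality. □

**Lemma 6** $F(y)\le C\,\Phi(y)$.

*Proof* By symmetry, assume $m_+\le m_-$. For each positive point, take the largest dyadic square of side at most one that contains it and is not mixed. Let $\mathcal L$ be the set of these squares. Each has either a mixed parent, or level zero and a positive leader. Hence

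$$\sum_{Q\in\mathcal L}\ell_Q^{-2\nu}\le m_++CM(y)\le C\Phi(y).$$

Let $\varphi_Q\ge0$ be rescaled copies of one smooth function, equal to one on $Q$ and supported in the interior of $3Q$. Then $f=2\sum_{Q\in\mathcal L}\varphi_Q$ and $b=-1$ are feasible in (1).

Let $f_j$ be the part of $f$ at level $j$, let $n_j$ be its number of terms, and put $a_j=2^{\nu j}\sqrt{n_j}$. The supports at one level have bounded overlap, so $\|f_j\|_{H^r}\le C2^{(r-1)j}\sqrt{n_j}$ for $r=0$ and $r=2$. By interpolation this holds for all $0\le r\le2$. With $s=1+\nu$ and $i\le j$, it follows that

$$|\langle f_i,f_j\rangle_{H^s}|\le\|f_i\|_{H^{s+1/2}}\|f_j\|_{H^{s-1/2}}\le C2^{-(j-i)/2}a_ia_j.$$

Summing gives $\|f\|_{H^s}^2\le C\sum_ja_j^2\le C\Phi(y)$. □

The reverse inequality is more delicate, because a steep affine function separates nearby points at no local cost. The key observation is that a function must turn around between consecutive zeros on a line. For $\nu\le1/2$, the cost of turning accounts for the cut up to a logarithm.

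**Lemma 7** $\Phi(y)\le C\,F(y)\log n$.

*Proof* By density and a slight rescaling, there is a feasible pair $(f,b)$ with $f$ smooth and compactly supported and with $E:=\|f\|_{H^{1+\nu}}^2\le CF(y)$. Put $g=f+b$. For a square $S$, define

$$E(S)=\iint_{S\times S}\frac{|\nabla f(v)-\nabla f(v')|^2}{|v-v'|^{2+2\nu}}\,dv\,dv'.$$

Over disjoint squares, these quantities sum to at most $CE$. The fractional Sobolev–Poincaré inequality bounds the $L^{2/(1-\nu)}(S)$ norm of $\nabla f$ minus its mean by $CE(S)^{1/2}$; see [19] for the underlying embedding and the Fourier form of these seminorms. Combined with Morrey's inequality, this gives the standard estimates

$$\min_{a\text{ affine}}\ \sup_S|g-a|\le C\ell_S^{\nu}E(S)^{1/2},\qquad|g(v)-g(v')|\le C\sqrt E\,|v-v'|^\nu.\tag{6}$$

The same embedding on unit squares gives $\sum_{\ell_Q=1}\sup_Q|f|^2\le CE$. If $b\le0$, then $f\ge1$ at every positive point, so $m_+\le CE$. If $b>0$, we get $m_-\le CE$ in the same way. By Lemma 5, it remains to show that $M(y)\le CE\log n$.

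*Step 1: disjoint small squares.* Put $\rho=E^{-1/(2\nu)}$ and $\rho'=n^{1/(2\nu)}\rho$. Each level has at most $n$ occupied squares. So the mixed squares of side at least $\rho'$ contribute at most $Cn(\rho')^{-2\nu}=CE$ to $M(y)$.

Scan the other mixed squares in order of increasing side. Keep $Q$ if the closed square $9Q$ misses the corresponding dilates of all squares kept so far. Charge each rejected square to a kept square that caused its rejection. A kept square is charged by $O(1)$ squares of each side length at least its own. It therefore suffices to bound $\sum\ell_Q^{-2\nu}$ over the kept squares.

Call a kept square *flat* if $|g-a|\le1/10$ on $9Q$ for some affine function $a$. By (6), every other kept square satisfies $\ell_Q^{-2\nu}\le CE(9Q)$. These squares contribute at most $CE$ in total.

*Step 2: flat squares give steep segments.* Let $Q$ be flat, of side $\ell$. On $3Q$, the function $a$ takes a value at least $0.9$ and a value at most $-0.9$. So it vanishes at some $w\in3Q$, and its larger partial derivative has absolute value at least $0.3/\ell$. We treat the squares for which this is the horizontal derivative; the others are symmetric.

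On each horizontal line within distance $\ell$ of $w$, consider the segment of length $6\ell$ centered at the abscissa of $w$. It lies in $9Q$. At its endpoints, $a$ has opposite signs and absolute value at least $0.6$. Hence $g$ has opposite signs there and absolute value at least $1/2$.

*Step 3: one horizontal line.* Fix a height $t$, and write $g_t(u)=g(u,t)$. Let $S_1,S_2,\dots$ be the segments from Step 2 on this line, from left to right. They are disjoint and have lengths $6\ell_i\le6\rho'$.

Choose a zero $z_i\in S_i$ of $g_t$, and let $J_i$ run from $z_i$ to the right end of $S_i$. By (6), we have $c\rho\le|J_i|\le6\ell_i$. The mean of $g_t'$ over $J_i$ has absolute value at least $1/(2|J_i|)$.

Let $R=C_1n^{1/\nu}\rho$, with $C_1\ge6$ sufficiently large. By (6) and $\nu\le1/2$, the mean of $g_t'$ over any interval of length $R$ has absolute value at most

$$C\rho^{-1}(R/\rho)^{\nu-1}\le\frac{C}{\sqrt{C_1}\,\rho'}\le\frac1{24\rho'}.$$

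Put $I_i=[z_i,\min(z_{i+1},z_i+R)]$, where $z_{i+1}=\infty$ for the last segment. These intervals have disjoint interiors, and $J_i\subset I_i$. The mean of $g_t'$ over $I_i$ is either zero or at most $1/(24\rho')\le1/(4|J_i|)$ in absolute value. So the means over $I_i$ and $J_i$ differ by at least $1/(4|J_i|)$.

Choose intervals $J_i=L_0\subset L_1\subset\dots\subset L_k=I_i$ with $|L_{r+1}|\le2|L_r|$ and $k\le C\log n$. Let $\mu_r$ be the mean of $g_t'$ over $L_r$. Then

$$\mu_r-\mu_{r+1}=\frac1{|L_r||L_{r+1}|}\int_{L_r}\int_{L_{r+1}\setminus L_r}\big(g_t'(u)-g_t'(u')\big)\,du'\,du.$$

Put $W_t(u,u')=|g_t'(u)-g_t'(u')|^2/|u-u'|^{1+2\nu}$, and let $e_r$ be its integral over $L_r\times(L_{r+1}\setminus L_r)$. By Cauchy–Schwarz and $\nu\le1/2$,

$$(\mu_r-\mu_{r+1})^2\le|L_{r+1}|^{2\nu-1}e_r\le|J_i|^{2\nu-1}e_r.$$

These domains of integration are disjoint subsets of $I_i\times I_i$. Applying Cauchy–Schwarz once more, to the sum over $r$, gives

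$$|J_i|^{-1-2\nu}\le16k\iint_{I_i\times I_i}W_t.$$

Summing over $i$, we obtain

$$\sum_i\ell_i^{-1-2\nu}\le C\log n\iint_{\mathbb R^2}W_t(u,u')\,du\,du'.\tag{7}$$

*Step 4: integration.* Integrate (7) over $t$. A flat square of side $\ell$ appears for an interval of heights of length $2\ell$, so it contributes $2\ell^{-2\nu}$ on the left. By Plancherel's theorem, the triple integral on the right is a constant multiple of $\int|\xi_1|^{2+2\nu}|\hat f|^2\le E$. This completes the proof. □

These estimates give the guarantee for Algorithm 1.

**Theorem 3** *Let $d=2$, and let $\kappa$ be the Laplace kernel or, more generally, a Matérn kernel of rational smoothness $0<\nu\le1/2$. Algorithm 1 runs in polynomial time and returns an $O(\sqrt{\log n})$-approximation to problem (1).*

*Proof* The value $\Phi(y)$ is the smaller of the two cuts of $G^+$ that extend $y$. So a labeling returned in step 2 minimizes $\Phi$.

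If step 3 is reached, the minimum cut of $G^+$ isolates $z$. Its value $m=m_++m_-$ is then at most $\min\Phi$. The minimum cut of $G$ is also at most $\min\Phi$. In either case, the output $y$ satisfies $\Phi(y)\le2\min\Phi$.

For an optimal labeling $y^*$, Lemmas 6 and 7 now give

$$F(y)\le C\Phi(y)\le C\Phi(y^*)\le CF(y^*)\log n.$$

Taking square roots proves the theorem. □

### 4.2 Semi-supervised and balanced cases

In the *semi-supervised* problem, some labels are prescribed, with at least one of each sign. In the *$\beta$-balanced* problem, each class must contain at least $\beta n$ points.

**Theorem 4** *Fix $0<\beta<1/2$. Theorems 1 and 2 hold for the $\beta$-balanced problem, and for the semi-supervised problem with two labeled points. For the kernels of Theorem 3, these problems have polynomial time approximations with ratios $O(\log n)$ and $O(\sqrt{\log n})$, respectively, the latter for any number of labeled points.*

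*Proof* Each reduction has two known wires that receive opposite colors in the coloring built from a satisfying assignment. They are the wires of $o$ and $x_{\emptyset,1}$ in Sect. 2, and $T$ and $F$ in Sect. 3.

For the semi-supervised problem, give opposite labels to one point on each of these wires. For the balanced problem, add $kn$ new points on each, where $k$ is a constant with $k/(2k+1)\ge\beta$. The data still form a $\delta$-sample, and $n$ grows by at most a constant factor. The labeling of large margin, or its negative, is feasible, so both proofs apply unchanged.

For the algorithms, Lemmas 6 and 7 hold for every labeling. It therefore suffices to minimize $\Phi$ under the given constraints. With prescribed labels, two minimum source–sink cuts in $G^+$ do this exactly, one for each side on which $z$ may lie.

For balance, we use Räcke's theorem [20]. It provides in polynomial time a distribution over polynomially many weighted trees whose leaves are the vertices of $G^+$. For every bipartition of the leaves, the cheapest tree cut realizing it is at least its cut value in $G^+$ in every tree. In expectation, it is at most $O(\log n)$ times that value. Dynamic programming finds the cheapest cut in each tree that splits $\mathcal V$ in a $\beta$-balanced way. The best of these minimizes $\Phi$ within $O(\log n)$. It thus minimizes $F$ within $O(\log^2n)$, and so maximizes the margin within $O(\log n)$. □

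## 5 Conclusions

The polynomial time solvability of linear maximal margin clustering in fixed dimension does not survive the Gaussian kernel, unless P = NP. Already in the plane, the exponent of the trivial approximation ratio is then the best possible. Within the Matérn family in dimensions $d\ge2$, the planar Laplace kernel is exactly the boundary between polylogarithmic approximation and polynomial inapproximability.

These are worst-case statements about the hard margin, and the hard instances span a growing number of bandwidths. We have not determined the complexity for data on a line, the best exponent in Theorem 2, or whether the planar Laplace kernel admits a constant factor approximation.
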